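# Necessary and sufficient Lyapunov conditions for finite-time input-to-state stability of infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Zheng and Zhu proved that an infinite-dimensional system is finite-time input-to-state stable (FTISS) if it has an FTISS Lyapunov functional (FTISS-LF). The converse fails already for the transport equation. We replace their theorem by necessary and sufficient conditions. These hold for forward-complete systems with a supremum-type input norm whose flow is continuous in the initial state away from the origin, uniformly for bounded inputs. Such a system is FTISS if and only if it admits a suitable family of Lyapunov functionals, and a family graded by the input size certifies every valid settling-time estimate without loss. A single FTISS-LF exists exactly when the system is FTISS with a settling time that vanishes at the origin. It can then reproduce any valid state-dependent estimate up to an arbitrary $\mathcal K_\infty$ error. For Lipschitz flows, we determine the exponents for which the functional can be Lipschitz. If the flow is continuous at the zero input, uniformly on bounded sets, FTISS is equivalent to input-to-state stability together with a bounded extinction time near the origin. We apply the results to heat equations with concave absorption and with in-domain and Dirichlet boundary disturbances, in every space dimension.

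## 1. Introduction

Input-to-state stability (ISS), introduced by Sontag [1], bounds the state of a system by a decaying transient plus a function of the input size. For Lipschitz ordinary differential equations (ODEs), it is equivalent to the existence of an ISS Lyapunov function [2]. In infinite dimensions, superposition theorems were obtained in [3] and non-coercive Lyapunov theorems in [3, 4]. Recently, Bachmann and Mironchenko [5] proved a converse ISS Lyapunov theorem for abstract control systems under a Lipschitz condition on the flow. Their functional decays exponentially and does not certify convergence in finite time.

Finite-time input-to-state stability (FTISS) asks in addition that the transient vanish after a finite time. Lyapunov conditions for FTISS of ODEs were developed in [6, 7]. For ODEs without inputs, Bhat and Bernstein [8] showed that a power of the settling time is a Lyapunov function when the settling time is continuous at the origin. They also related the regularity of Lyapunov functions to that of the settling time. Jagt and Peet [9] characterized finite-time decay rates of unforced ODEs. The closest converse result with inputs is due to Efimov and Polyakov [10]. In finite dimensions, they give conditions under which (nearly) fixed-time ISS systems, and uniformly finite-time stable systems, have Lyapunov functions.

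Sun, Zheng and Zhu [11] carried FTISS over to infinite dimensions. Their main theorem states that a coercive functional satisfying $\dot V\le -MV^\sigma$ whenever the state dominates the input implies FTISS. They also gave a sufficient condition for such a functional to exist in the setting of compact semigroups, and verified it for a one-dimensional parabolic equation. To our knowledge, no converse FTISS theorem has been available in infinite dimensions.

There are two obstacles. First, small states may need a fixed positive time to vanish, which no single functional of this kind can describe. Second, the extinction time of the unforced system is not a suitable candidate, because an arbitrarily small input can prevent it from decreasing.

This work characterizes FTISS despite these obstacles. The converse statements use the assumptions (H1) and (H2) below, namely a supremum-type input norm and continuity of the flow away from the origin. The contributions are:

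1. Two necessary and sufficient Lyapunov conditions for FTISS. One of them, combined with a necessary bound on the flow, contains [11, Theorem 1] and loses nothing in the settling time (Theorem 1).
2. An exact description of the systems that have a single FTISS-LF, with a pointwise almost optimal settling time. For Lipschitz flows, we also find the exact range of exponents of Lipschitz FTISS-LFs (Theorem 2).
3. Under continuity at the zero input, a reduction of FTISS to ISS and a property of the unforced system (Theorem 3). This gives an exact existence criterion for FTISS-LFs of uniquely solvable semilinear equations with compact semigroups and additive inputs (Corollary 1).
4. An exact FTISS criterion for heat equations with concave absorption and boundary disturbances (Theorem 4).

Several ingredients have precedents. Suprema along trajectories are a classical source of Lyapunov functions [12], and Grüne [13] constructed ISS Lyapunov functions that retain quantitative information. Coron and Nguyen [14] used functionals with arbitrarily large exponential rates for finite-time stabilization of hyperbolic systems. Functionals depending on the input are used for direct ISS theorems in [15]. The main new device is the terminal reward in Section 2.3, which depends on the running maximum of the trajectory. It makes the functional decrease under small inputs while adding arbitrarily little to the certified time.

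Section 2 contains the abstract results, Section 3 treats partial differential equations (PDEs), and Section 4 concludes.

**Notation.** Let $\mathbb R_{\ge0}:=[0,\infty)$ and $z_+:=\max\{z,0\}$. Norms of states and inputs are both written $\|\cdot\|$, and $B_s$ is the closed ball of radius $s$ about $0$ in the state space. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

We use two facts obtained by piecewise affine interpolation. Every nondecreasing $\omega:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ has a continuous, strictly increasing, unbounded majorant, which can be taken in $\mathcal K_\infty$ if $\omega(0+)=0$. Every $\mathcal K_\infty$ function has a $\mathcal K_\infty$ minorant. In both cases, the new function can be chosen locally Lipschitz on $(0,\infty)$.

## 2. Lyapunov characterizations of FTISS for infinite-dimensional systems

### 2.1. The notions of FTISS and of settling estimates

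**Definition 1.** A (forward-complete) *control system* $\Sigma=(X,U_c,\phi)$ consists of a Banach space $X$, a normed space $U_c$ of functions on $\mathbb R_{\ge0}$, and a map $\phi:\mathbb R_{\ge0}\times X\times U_c\to X$ with the following properties.

- For $u,v\in U_c$ and $h\ge0$, the shift $u(h+\cdot)$ lies in $U_c$ and has norm at most $\|u\|$. The concatenation $u\diamond_hv$, equal to $u$ on $[0,h)$ and to $v(\cdot-h)$ on $[h,\infty)$, lies in $U_c$.
- The map $t\mapsto\phi(t,x,u)$ is continuous, $\phi(0,x,u)=x$, and $\phi(t,x,u)$ depends on $u$ only through $u|_{[0,t)}$.
- $\phi(h+t,x,u)=\phi(t,\phi(h,x,u),u(h+\cdot))$.

**Definition 2** ([7, 11]). The system $\Sigma$ is *FTISS* if
$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|)\qquad\text{for all }t,x,u.\tag{1}$$
Here $\gamma\in\mathcal K$, and $\beta\ge0$ is continuous and nonincreasing in $t$, with $\beta(\cdot,0)\in\mathcal K$ and $\beta(s,t)=0$ for $t\ge T(s)$, where $T\ge 0$ is continuous. The system is *ISS* if (1) holds with some $\beta\in\mathcal{KL}$.

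To compare settling times at individual states, we use the following notion.

**Definition 3.** A *settling estimate* is a function $\Theta:X\to\mathbb R_{\ge0}$, bounded on bounded sets, such that for some $\gamma\in\mathcal K_\infty$,
$$\|\phi(t,x,u)\|\le\gamma(\|u\|)\qquad\text{for all }x,\ u\text{ and }t\ge\Theta(x).\tag{2}$$
It is *vanishing* if $\sup_{B_s}\Theta\to0$ as $s\to0$.

The minimum of two settling estimates is a settling estimate. Every settling estimate is at least the *extinction time*
$$T_0(x):=\inf\{t\ge0:\phi(t,x,0)=0\}.$$

**Lemma 1.** *The system $\Sigma$ is FTISS if and only if it has a settling estimate and there are $\mu,\gamma\in\mathcal K_\infty$ with*
$$\|\phi(t,x,u)\|\le\max\{\mu(\|x\|),\gamma(\|u\|)\}\qquad\text{for all }t,x,u.\tag{3}$$
*An FTISS system has a vanishing settling estimate if and only if one can take $T(0)=0$ in Definition 2.*

*Proof.* Given (1), take $\Theta(x)=T(\|x\|)$ and $\mathcal K_\infty$ majorants of $2\beta(\cdot,0)$ and $2\gamma$.

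Conversely, use a common $\gamma$ in (2) and (3). Choose a continuous, strictly increasing $T(s)\ge\sup_{B_s}\Theta$, with $T(0)=0$ if $\Theta$ is vanishing. Put $\beta(0,t)=0$ and $\beta(s,t)=\mu(s)\min\{1,(2-t/T(s))_+\}$ for $s>0$. Then (1) holds, and $\beta$ is continuous and vanishes for $t\ge2T(s)$. ∎

This $\beta$ is at most $\mu(s)e^{2T(s)-t}$, so FTISS implies ISS.

The following assumptions are imposed only where they are named. For $R>1$, let $D_R(x_1,x_2)$ be the supremum of $\|\phi(t,x_1,u)-\phi(t,x_2,u)\|$ over those $t\le R$ and $\|u\|\le R$ for which at least one of the two trajectories has norm in $[1/R,R]$ throughout $[0,t]$. An empty supremum is $0$.

- **(H0)** The quantity $\nu(h,s):=\sup\{\|\phi(t,x,u)\|:t\le h,\ \|x\|\le s,\ \|u\|\le s\}$ is finite, and for each $h$ it tends to $0$ as $s\to0$.
- **(H1)** $\|u\diamond_hv\|\le\max\{\|u\|,\|v\|\}$ for all $u,v,h$.
- **(H2)** For every $R>1$ and $x\ne0$, $D_R(x_1,x_2)\to0$ as $x_1,x_2\to x$.
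- **(H3)** For every $R$ there is $L$ such that $\|\phi(t,x_1,u)-\phi(t,x_2,u)\|\le L\|x_1-x_2\|$ whenever $t,\|x_1\|,\|x_2\|,\|u\|\le R$.
- **(H4)** For every $R$, $\|\phi(t,x,u)-\phi(t,x,0)\|\to0$ as $\|u\|\to0$, uniformly for $t\le R$ and $x\in B_R$.

Assumption (H0) combines boundedness of reachability sets with continuity at the equilibrium [3]. By (3), it is necessary for FTISS. Assumption (H1) holds for $L^\infty$ inputs and for bounded piecewise continuous inputs. Assumption (H2) follows from (H3). By Gronwall's inequality, it also holds for semilinear equations whose nonlinearity is Lipschitz in $x$ on each set $\{1/R\le\|x\|\le R\}$, uniformly for bounded inputs.

### 2.2. The FTISS Lyapunov theorems

For a functional $V$, write
$$\dot V_u(x):=\limsup_{h\to0^+}\frac{V(\phi(h,x,u))-V(x)}{h}.$$
Given $M>0$ and an *exponent* $\sigma\in(0,1)$, the *time certified by* $V\ge0$ is
$$T_V(x):=\frac{V^{1-\sigma}(x)}{M(1-\sigma)}.$$

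**Definition 4.** All functionals below are continuous maps $X\to\mathbb R_{\ge0}$, with $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\chi,\chi_\lambda\in\mathcal K$.

(a) Following [11], $V$ is an *FTISS-LF* if
$$\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\tag{4}$$
$$\|x\|\ge\chi(\|u\|)\ \Rightarrow\ \dot V_u(x)\le-MV^\sigma(x).\tag{5}$$
It is a *non-coercive FTISS-LF* if the lower bound in (4) is weakened to $V(x)>0$ for $x\ne0$.

(b) A family $\mathbf V=(V_b)_{b>0}$ is a *graded FTISS-LF* if, with $M,\sigma,\chi$ independent of $b$, the function $T_{\mathbf V}:=\sup_bT_{V_b}$ is bounded on bounded sets and
$$\|u\|\le b,\ \ \|x\|>\chi(b)\ \Rightarrow\ V_b(x)>0\ \text{ and }\ \dot V_{b,u}(x)\le-MV_b^\sigma(x).\tag{6}$$

(c) Let $\Theta:X\to\mathbb R_{\ge0}$ be bounded on bounded sets. A family $(E_\lambda)_{\lambda\ge1}$ is an *exponential family of type $\Theta$* if, with $\alpha_1,\alpha_2$ independent of $\lambda$,
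$$\alpha_1(\|x\|)\le E_\lambda(x)\le e^{\lambda\Theta(x)}\alpha_2(\|x\|),\tag{7}$$
$$\|x\|\ge\chi_\lambda(\|u\|)\ \Rightarrow\ \dot E_{\lambda,u}(x)\le-\lambda E_\lambda(x).\tag{8}$$

An FTISS-LF, coercive or not, is a graded FTISS-LF that does not depend on $b$. In (c), the gain $\chi_\lambda$ may deteriorate arbitrarily fast as $\lambda$ grows.

The first main result characterizes FTISS itself.

**Theorem 1.** *Under (H1) and (H2), the following are equivalent:*

*(i) $\Sigma$ is FTISS;*

*(ii) $\Sigma$ admits an exponential family;*

*(iii) $\Sigma$ satisfies (H0) and admits a graded FTISS-LF.*

*When they hold, the settling times correspond as follows.*

*(a) For every graded FTISS-LF, $T_{\mathbf V}$ is a settling estimate. For every settling estimate $\Theta$ and every $\sigma\in(0,1)$, there is a graded FTISS-LF with exponent $\sigma$ and $T_{\mathbf V}\le\Theta$.*

*(b) For every exponential family of type $\Theta$ and every $\varepsilon>0$, the function $\Theta+\varepsilon\ln(1+\alpha_2(\|\cdot\|))$ is a settling estimate. Every settling estimate is the type of an exponential family.*

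The second main result determines when one functional suffices.

**Theorem 2.** *Assume (H1) and (H2), and let $\sigma\in(0,1)$. The following are equivalent:*

*(i) $\Sigma$ is FTISS and has a vanishing settling estimate;*

*(ii) $\Sigma$ admits an FTISS-LF $V$ with exponent $\sigma$;*

*(iii) $\Sigma$ satisfies (H0) and admits a non-coercive FTISS-LF.*

*When they hold, the following are true as well.*

*(a) For every settling estimate $\Theta$ and every $\rho\in\mathcal K_\infty$, the functional in (ii) can be chosen so that*
$$T_0(x)\le T_V(x)\le\Theta(x)+\rho(\|x\|)\qquad\text{for all }x\in X.\tag{9}$$

*(b) Under (H3), the functional in (ii) can be chosen Lipschitz on bounded sets if and only if some settling estimate is at most $C\|x\|^{1-\sigma}$ near $0$, for a constant $C$. In that case it can also be made to satisfy (9) with $\rho(s)=\varepsilon s^{1-\sigma}$, for any settling estimate $\Theta$ and any $\varepsilon>0$.*

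We first prove the direct statements. They use neither (H1), (H2) nor concatenation, so they also cover the continuous inputs of [11].

*Proof of the direct statements in Theorems 1 and 2.* Write $x(t):=\phi(t,x,u)$.

*Step 1: graded functionals.* Assume Theorem 1(iii), and let $b>\|u\|$. Suppose that $t_1<t$ and $\|x(\tau)\|>\chi(b)$ on $(t_1,t]$. By (6) and the shift property, the continuous function $T_{V_b}(x(\cdot))$ has upper right Dini derivative at most $-1$ on $(t_1,t)$. Hence
$$0<T_{V_b}(x(t))\le T_{V_b}(x(t_1))-(t-t_1).\tag{10}$$
Consequently, the trajectory meets $B_{\chi(b)}$ at some time in $[0,T_{\mathbf V}(x)]$. If $T_{\mathbf V}(x)=0$, this follows from the positivity in (6).

Put $\theta(s):=\sup_{B_s}T_{\mathbf V}$. By (H0), the nondecreasing function $s\mapsto\nu(\theta(s),s)$ has a majorant $\omega\in\mathcal K_\infty$. Let $s\ge\max\{b,\chi(b)\}$, and suppose that the trajectory meets $B_s$ during $[0,t]$. If $t_1$ is the last such time, (10) gives $t-t_1\le\theta(s)$. Therefore $\|x(t)\|\le\omega(s)$.

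Apply this with $s=\max\{\|x\|,b,\chi(b)\}$ for arbitrary $t$, and with $s=\max\{b,\chi(b)\}$ for $t\ge T_{\mathbf V}(x)$. Letting $b\downarrow\|u\|$ gives (3), and (2) with $\Theta=T_{\mathbf V}$. By Lemma 1, $\Sigma$ is FTISS.

*Step 2: single functionals.* Let $V$ be an FTISS-LF and $b>\|u\|$. Apply (10) from the last time in $[0,t]$ at which the norm is at most $\max\{\|x\|,\chi(b)\}$, and let $b\downarrow\|u\|$. This gives
$$\|x(t)\|\le\alpha_1^{-1}\circ\alpha_2\big(\max\{\|x\|,\chi(\|u\|)\}\big).$$
Thus (H0) holds, and (ii) implies (iii) in Theorem 2.

Under Theorem 2(iii), Step 1 shows that $\Sigma$ is FTISS with settling estimate $T_V$. This estimate is vanishing by the upper bound in (4). If $V$ is Lipschitz near $0$, then $T_V(x)\le C\|x\|^{1-\sigma}$ there.

*Step 3: exponential families.* Put $\zeta_\lambda(b):=\sup\{E_\lambda(z):\|z\|\le\chi_\lambda(b)\}$. By (7), this function is finite and nondecreasing, and it tends to $0$ as $b\to0$. Integrate (8) from the last visit to $B_{\chi_\lambda(\|u\|)}$ in $[0,t]$, or from $0$ if there is none. We obtain
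$$\alpha_1(\|x(t)\|)\le\max\big\{e^{-\lambda(t-\Theta(x))}\alpha_2(\|x\|),\ \zeta_\lambda(\|u\|)\big\}.\tag{11}$$
The case $\lambda=1$ gives (3).

Now let $t\ge\Theta(x)+\varepsilon\ln(1+\alpha_2(\|x\|))$ and $\lambda\ge\lambda_0:=\max\{1,1/\varepsilon\}$. Bernoulli's inequality bounds the first term in (11) by
$$\frac{\alpha_2(\|x\|)}{(1+\alpha_2(\|x\|))^{\lambda\varepsilon}}\le\frac1{\lambda\varepsilon}.$$
Hence
$$\alpha_1(\|x(t)\|)\le\inf_{\lambda\ge\lambda_0}\max\{1/(\lambda\varepsilon),\zeta_\lambda(\|u\|)\}.$$
The right-hand side is a finite nondecreasing function of $\|u\|$ with limit $0$ at $0$. This proves (2) for the function in Theorem 1(b), and Lemma 1 gives FTISS. ∎

### 2.3. Constructing FTISS-LFs from the flow

In this subsection, $\Sigma$ is FTISS, (H1) and (H2) hold, and $\Theta$ is a settling estimate. Fix $\mu,\gamma\in\mathcal K_\infty$ satisfying (2) and (3). Fix also a continuous, strictly increasing, unbounded function $T$, locally Lipschitz on $(0,\infty)$, with $\Theta(x)\le T(\|x\|)$. If $\Theta$ is vanishing, take $T\in\mathcal K_\infty$.

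To a state $x$ and a pair $(t,u)$ we attach the numbers
$$p:=\|\phi(t,x,u)\|,\qquad q:=\max_{0\le\tau\le t}\|\phi(\tau,x,u)\|,\qquad a:=\gamma(\|u\|).$$
Call the pair *active for $x$* if $p>a$. In that case $(t-\tau,u(\tau+\cdot))$ is active for $\phi(\tau,x,u)$ for each $\tau\in[0,t]$. Thus (2) and (3) give
$$t<\Theta(x),\quad q\le\mu(\|x\|),\quad t-\tau<T(\|\phi(\tau,x,u)\|),\quad p\le\mu(\|\phi(\tau,x,u)\|).\tag{12}$$

**Lemma 2.** *For $c,s>0$ there is $R>1$ with the following property. Let $x_1,x_2\in B_s$, and let $(t,u)$ be active for $x_1$ with $p\ge c$. Then replacing $x_1$ by $x_2$ changes each of $p$ and $q$ by at most $D_R(x_1,x_2)$. Under (H3), the changes are also at most $L_s\|x_1-x_2\|$, with $L_s$ independent of $c$.*

*Proof.* By (12), $t<T(s)$ and $\gamma(\|u\|)<\mu(s)$. Moreover, the trajectory from $x_1$ has norm in $[\mu^{-1}(c),\mu(s)]$ on $[0,t]$. Apply the definition of $D_R$, or (H3), at every $\tau\le t$. ∎

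We use the barrier
$$P(z):=\frac{(2z-1)_+}{1-z},\qquad0\le z<1.$$
It is nondecreasing and locally Lipschitz, vanishes on $[0,1/2]$, and tends to infinity at $1$.

Let $\Psi:(0,\infty)^2\to\mathbb R$ be locally Lipschitz and nondecreasing in each variable. Put
$$F(p,q,a):=\Psi(p,q)-T(p)P(a/p),$$
and call $t+F(p,q,a)$ the *score* of an active pair. For $x\ne0$, define
$$W(x):=\sup\{t+F(p,q,a):(t,u)\text{ is active for }x\}.\tag{13}$$
The pair $(0,0)$ is active. Together with (12), this gives
$$\Psi(\|x\|,\|x\|)\le W(x)\le\Theta(x)+\Psi(\mu(\|x\|),\mu(\|x\|)).\tag{14}$$

**Lemma 3.** *Suppose there is $\kappa\in\mathcal K_\infty$ with $\kappa(s)\le s$ such that, for every $x\ne0$, the supremum in (13) is unchanged when restricted to pairs with $p\ge\kappa(\|x\|)$. Put $\chi(b):=2\kappa^{-1}(2\gamma(b))$. Then:*

*(i) if $x\ne0$ and $\|x\|\ge\chi(\|u\|)$, then $W(\phi(h,x,u))\le W(x)-h$ for all small $h>0$;*

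*(ii) $W$ is continuous on $X\setminus\{0\}$.*

*Proof.* (i) For small $h$, the state $x':=\phi(h,x,u)$ satisfies $\|x'\|\ge\|x\|/2$. Hence $\kappa(\|x'\|)\ge2\gamma(\|u\|)$.

Let $(t,v)$ be active for $x'$, with numbers $(p,q,a)$ and $p\ge\kappa(\|x'\|)$. For the state $x$, the pair $(h+t,u\diamond_hv)$ has numbers $(p,\tilde q,\tilde a)$. Here $\tilde q\ge q$, and (H1) gives
$$\tilde a\le\max\{\gamma(\|u\|),a\}\le\max\{p/2,a\}<p.$$
So this pair is active and $P(\tilde a/p)\le P(a/p)$. Its score exceeds that of $(t,v)$ by at least $h$. Taking the supremum over $(t,v)$ proves (i).

(ii) Let $0<s_1<s_2$ and $s_1\le\|x_1\|,\|x_2\|\le s_2$. To compute $W(x_1)$, it suffices to use pairs with $p\ge\kappa(\|x_1\|)$ whose score is at least that of $(0,0)$. By (12), their numbers lie in the set $K(s_1,s_2)$ defined by
$$\kappa(s_1)\le p\le q\le\mu(s_2),\qquad0\le a<p,$$
$$T(p)P(a/p)\le T(s_2)+\Psi(\mu(s_2),\mu(s_2))-\Psi(s_1,s_1).$$
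This is a compact subset of $\mathcal D:=\{(p,q,a):p>a\ge0,\ q>0\}$.

Choose $\delta>0$ so that all triples obtained from $K(s_1,s_2)$ by changing $p$ and $q$ by at most $\delta$ still form a compact subset of $\mathcal D$. Let $L$ be a Lipschitz constant of $F$ on that subset. Take $R$ from Lemma 2 with $c=\kappa(s_1)$ and $s=s_2$.

If $D_R(x_1,x_2)\le\delta$, each of the pairs above is also active for $x_2$, and its score changes by at most $LD_R(x_1,x_2)$. Taking suprema and exchanging $x_1$ and $x_2$, we obtain
$$|W(x_1)-W(x_2)|\le L\,D_R(x_1,x_2).\tag{15}$$
Continuity follows from (H2). ∎

*Proof of the converse statements in Theorem 1.* Property (H0) follows from (3).

*Step 1: the exponential family.* Choose $\alpha\in\mathcal K_\infty$, locally Lipschitz on $(0,\infty)$, with $\alpha(s)\ge se^{T(s)^2}$. For $\lambda\ge1$, take
$$\Psi(p,q):=\lambda^{-1}\ln\alpha(p),\qquad\kappa(s):=\alpha^{-1}(e^{-\lambda^2/4}s)\le s.$$
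Let $s=\|x\|>0$. If an active pair has $p<\kappa(s)$, its score $J$ satisfies
$$e^{\lambda J}\le e^{\lambda T(s)}\alpha(p)<e^{\lambda T(s)-\lambda^2/4}s\le e^{T(s)^2}s\le\alpha(s).$$
So it scores less than $(0,0)$, and Lemma 3 applies.

Set $E_\lambda:=e^{\lambda W}$ on $X\setminus\{0\}$ and $E_\lambda(0):=0$. Then (14) gives (7) with $\alpha_1=\alpha$ and $\alpha_2=\alpha\circ\mu$, and hence continuity at $0$. Lemma 3(i) gives (8) for $x\ne0$. For $x=0$, the premise of (8) forces $u=0$, and the trajectory stays at $0$ by (3).

*Step 2: the graded functional.* For $b>0$ and $x\in X$, put
$$W_b(x):=\sup\Big(\{0\}\cup\big\{t-P(\gamma(b)/p):t\ge0,\ \|u\|\le b,\ p>\gamma(b)\big\}\Big).$$
All pairs occurring here are active, so $0\le W_b\le\Theta$. If $\|x\|>2\gamma(b)$, then $u=0$ and a small $t>0$ show that $W_b(x)>0$.

If $\|u\|\le b$ and $W_b(\phi(h,x,u))>0$, concatenation and (H1) give
$$W_b(\phi(h,x,u))\le W_b(x)-h.$$
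When $\|x\|>2\gamma(b)$, this applies to all small $h$. Thus $V_b:=W_b^{1/(1-\sigma)}$ satisfies (6) with $\chi=2\gamma$ and $M=1/(1-\sigma)$, and $T_{\mathbf V}=\sup_bW_b\le\Theta$.

It remains to prove continuity. By (12), $W_b=0$ near $0$. Let $x_1,x_2\in B_s$. A pair contributing a positive value to $W_b(x_1)$ has $P(\gamma(b)/p)\le T(s)$. Hence $p\ge c$ for some $c>\gamma(b)$ depending only on $b$ and $s$.

Put $\delta:=(c-\gamma(b))/2$. The function $p\mapsto P(\gamma(b)/p)$ has a Lipschitz constant $L$ on $[c-\delta,\infty)$. By Lemma 2 and symmetry, $|W_b(x_1)-W_b(x_2)|\le LD_R(x_1,x_2)$ whenever $D_R(x_1,x_2)\le\delta$. Assumption (H2) completes the proof. ∎

*Proof of the converse statements in Theorem 2.* Assume (i). After replacing $\Theta$ by its minimum with a vanishing estimate, we may suppose that $T\in\mathcal K_\infty$.

*Step 1: the functional and the bound (9).* Choose $\eta\in\mathcal K_\infty$, locally Lipschitz on $(0,\infty)$, with
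$$\eta(s)\le s,\qquad2T(\eta(\mu(s)))\le\rho(s).$$
Take
$$\Psi(p,q):=2T(\min\{p,\eta(q)\}),\qquad\kappa(s):=\min\Big\{\tfrac12\eta(s),\ T^{-1}\big(\tfrac12T(\eta(s))\big)\Big\}.$$

To verify the hypothesis of Lemma 3, let $(t,u)$ be active with $p<\kappa(\|x\|)$, and put $\ell:=\eta(q)$. Since $q\ge\|x\|$, we have $p<\kappa(q)$. Therefore
$$a<p<\ell/2,\qquad2T(p)<T(\ell).$$

Because $p<\ell\le q$, the trajectory has norm $\ell$ at some time $t'<t$ that is no earlier than a time at which it has norm $q$. The pair $(t',u)$ is active and has numbers $(\ell,q,a)$. Its barrier term vanishes, so its score is $t'+2T(\ell)$.

By (12), $t-t'<T(\ell)$. The score of $(t,u)$ is therefore at most
$$t+2T(p)<t'+2T(\ell).$$
Thus $(t',u)$ has the larger score. Since $\ell\ge\kappa(\|x\|)$, Lemma 3 applies.

By (14),
$$2T(\eta(\|x\|))\le W(x)\le\Theta(x)+\rho(\|x\|)\le T(\|x\|)+\rho(\|x\|).$$
Set $V:=W^{1/(1-\sigma)}$, $V(0):=0$ and $M:=1/(1-\sigma)$. Then $V$ is continuous and satisfies (4), and $T_V=W$ away from $0$. Lemma 3(i) gives (5), with $x=0$ treated as before. The lower bound in (9) holds because $T_V$ is a settling estimate.

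*Step 2: Lipschitz regularity.* Assume (H3) and the bound in (b). Taking a minimum again, we may suppose that $\Theta$ satisfies this bound, and choose $T(s)=Cs^{1-\sigma}$ near $0$.

We may also take $\mu$ linear near $0$. Indeed, let $\|x\|\le1$ and $p>2a$. By (12), $t$ and $\|u\|$ are bounded by constants. So (H3) and (3) give, with a constant $L'$,
$$p\le L'\|x\|+\|\phi(t,0,u)\|\le L'\|x\|+a.$$
Hence $p\le2L'\|x\|$. After doubling $\gamma$, (3) therefore holds with some $\mu$ equal to $2L's$ near $0$.

Carry out Step 1 with these choices and $\rho(s)=\varepsilon s^{1-\sigma}$. The function $\eta$ can be taken linear near $0$, and then so is $\kappa$. For small $p$ and $q$, the function $F$ is homogeneous of degree $1-\sigma$. For small $s$, we have $K(s/2,2s)=sK_1$ with a fixed compact set $K_1\subset\mathcal D$.

In the proof of (15) with $(s_1,s_2)=(s/2,2s)$, we can thus take $\delta$ proportional to $s$ and $L=O(s^{-\sigma})$. By Lemma 2, $D_R(x_1,x_2)$ may be replaced throughout that argument by $L_1\|x_1-x_2\|$. Hence, near a point of small norm $s$, the function $W$ has Lipschitz constant $O(s^{-\sigma})$ and size $O(s^{1-\sigma})$. The Lipschitz constant of $V=W^{1/(1-\sigma)}$ there is $O(s^{\sigma}s^{-\sigma})=O(1)$.

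On each set $\{s_1\le\|x\|\le s_2\}$ with $s_1>0$, the proof of (15) and Lemma 2 also give uniform local Lipschitz constants. Finally, $V$ is continuous, and a line segment passes through $0$ at most once. So $V$ is Lipschitz on every ball. ∎

**Remark 1.** Assumption (H2) cannot be deleted from Theorem 2. Consider the following semiflow on $\mathbb R^2$, independent of the input. Points of the unit circle other than $(\pm1,0)$ move counterclockwise at unit speed until they reach one of these two points. All other nonzero points move radially inward at unit speed, and $0$ is fixed. This system is FTISS with a vanishing settling estimate. For an FTISS-LF, continuity and (10) would give
$$T_V(1,0)\ge T_V(-1,0)+\pi\ge T_V(1,0)+2\pi.$$

### 2.4. Existence of FTISS-LFs for a class of infinite-dimensional systems

The third main result expresses the conditions above through the unforced system.

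**Theorem 3.** *Assume (H4). Then $\Sigma$ is FTISS if and only if it is ISS and $T_0$ is bounded near $0$. In that case, for every $R>0$, some settling estimate equals $T_0$ on $B_R$.*

*If (H1) and (H2) also hold, then $\Sigma$ admits an FTISS-LF if and only if it is ISS and $T_0(x)\to0$ as $x\to0$. For any $\sigma\in(0,1)$, $R>0$ and $\rho\in\mathcal K_\infty$, the functional can then be chosen with exponent $\sigma$ and*
$$T_0(x)\le T_V(x)\le T_0(x)+\rho(\|x\|)\qquad\text{for }x\in B_R.$$

*Proof.* Necessity in the first assertion follows from Section 2.1.

For sufficiency, let (1) hold with $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K$. Unforced trajectories starting in a ball enter any neighborhood of $0$ within a uniform time. So $T_0$ is bounded on every ball. We may assume $R\ge2$. Put $H:=\sup_{B_R}T_0$ and
$$\omega(b):=\sup\{\|\phi(T_0(x),x,u)\|:x\in B_R,\ \|u\|\le b\}.$$
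This is finite by ISS. Since $\phi(T_0(x),x,0)=0$, (H4) gives $\omega(0+)=0$. Restarting at time $T_0(x)$, we obtain
$$\|\phi(t,x,u)\|\le\beta_0(\omega(\|u\|),0)+2\gamma_0(\|u\|)\tag{16}$$
for $x\in B_R$ and $t\ge T_0(x)$.

For $\|x\|>R$, let $\tau(\|x\|)$ be the first time at which $\beta_0(\|x\|,\cdot)\le1$. We claim that (16) holds for $t\ge\tau(\|x\|)+H$. If $\gamma_0(\|u\|)\le1$, the state at time $\tau(\|x\|)$ lies in $B_2$, and the previous case applies. Otherwise,
$$\|\phi(t,x,u)\|\le1+\gamma_0(\|u\|)\le2\gamma_0(\|u\|).$$

Since $\tau$ is nondecreasing, we have a settling estimate equal to $T_0$ on $B_R$. ISS implies (3), so Lemma 1 gives FTISS. The remaining assertions follow from Theorem 2. ∎

**Remark 2.** Assumption (H4) cannot be deleted. On the space $c_0$ of null sequences, consider
$$\dot x_j=-x_j-(1-j|u|)_+|x_j|^{1/2}\operatorname{sgn}x_j,\qquad j\ge1.$$
Then $\|\phi(t,x,u)\|\le e^{-t}\|x\|$ and $T_0(x)\le2\|x\|^{1/2}$. With $u\equiv1/j$, the trajectory from the $j$-th unit vector has norm $e^{-t}$. Letting $j\to\infty$ shows that the system is not FTISS.

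We now turn to the setting of [11, Theorem 2], restricted to autonomous equations with additive inputs:
$$\dot x=Ax+\Xi(x)+\mathcal Bu.\tag{17}$$
Here $X$ and $U$ are separable Hilbert spaces, $U_c=L^\infty(\mathbb R_{\ge0};U)$, and $\mathcal B:U\to X$ is a bounded linear operator. The operator $A$ generates a $C_0$-semigroup $S(t)$ that is compact for $t>0$. The map $\Xi:X\to X$ is continuous and bounded on bounded sets. No Lipschitz condition is imposed.

**Corollary 1.** *Suppose that (17) has exactly one mild solution on each interval $[0,h]$, for every initial state and input. Then (17) is FTISS if and only if it is ISS and $T_0$ is bounded near $0$. It admits an FTISS-LF if and only if it is ISS and $T_0(x)\to0$ as $x\to0$.*

*Proof.* Every condition in the statement implies ISS, and (H1) holds. It therefore suffices to derive (H2) and (H4) from ISS.

For a compact semigroup, the operator $(\mathcal Sf)(t):=\int_0^tS(t-\tau)f(\tau)\,\mathrm d\tau$ is compact from $L^2(0,h;X)$ to $C([0,h];X)$; see [16, Chapter 3].

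Let $x_j\rightharpoonup x$ in $X$. Let $(u_j)$ be bounded in $U_c$, with $u_j\rightharpoonup u$ in $L^2(0,h;U)$. Put $\phi_j:=\phi(\cdot,x_j,u_j)$ and
$$z_j:=\phi_j-S(\cdot)x_j=\mathcal S(\Xi(\phi_j)+\mathcal Bu_j).$$
By ISS, the integrands are uniformly bounded. So every subsequence has a further subsequence along which $z_j$ converges uniformly to some $z$.

For $t>0$, compactness of $S(t)$ gives $\phi_j(t)\to S(t)x+z(t)$. By dominated convergence and compactness of $\mathcal S$, the function $S(\cdot)x+z$ is a mild solution for $(x,u)$. Uniqueness shows that the whole sequence satisfies
$$z_j\to\phi(\cdot,x,u)-S(\cdot)x\quad\text{uniformly on }[0,h].\tag{18}$$

If (H2) failed, there would be $x_j,x_j'\to x$ and bounded inputs $u_j$ whose two trajectories stay a fixed distance apart in $C([0,R];X)$. Pass to a weakly convergent subsequence of $(u_j)$ and apply (18) to both trajectories. This gives a contradiction.

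If (H4) failed, there would be bounded $x_j$ and inputs $u_j\to0$ for which the trajectories of $(x_j,u_j)$ and $(x_j,0)$ stay a fixed distance apart. Passing to a weakly convergent subsequence of $(x_j)$, we again contradict (18). ∎

## 3. FTISS for parabolic and transport PDEs

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary. Consider
$$w_t=\Delta w-g(w)+f\ \text{ in }\Omega,\qquad w=d\ \text{ on }\partial\Omega,\qquad w(\cdot,0)=w_0.\tag{19}$$
The function $g$ is continuous, odd and nondecreasing, and it is positive and concave on $(0,\infty)$. It therefore grows at most linearly and satisfies $|g(s_1)-g(s_2)|\le2g(|s_1-s_2|)$.

We take $X=L^2(\Omega)$. Inputs $u=(f,d)$ are bounded, right-continuous, piecewise continuous functions with values in $L^2(\Omega)\times C(\partial\Omega)$. Their norm is the larger of the supremum norms of $f$ and $d$.

### 3.1. Well-posedness analysis

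Let $A$ be the Dirichlet Laplacian, $S(t)$ its compact semigroup, and $\lambda_1>0$ the first eigenvalue of $-A$. With $\mathcal H$ denoting harmonic extension, the function
$$z_d(t):=-A\int_0^tS(t-\tau)\mathcal Hd(\tau)\,\mathrm d\tau$$
solves the linear heat equation with boundary data $d$ and zero initial data. It is continuous with values in $X$ [17, Chapter 3], and it satisfies $z_d(h+t)=S(t)z_d(h)+z_{d(h+\cdot)}(t)$. The maximum principle gives $|z_d|\le\sup|d|$.

A solution of (19) is a function $w=v+z_d$, where $v$ is a mild solution of
$$\dot v=Av-g(v+z_d)+f,\qquad v(0)=w_0.$$

**Proposition 1.** *Equation (19) defines a control system satisfying (H0)–(H4). There is $\gamma_0\in\mathcal K_\infty$ such that*
$$\|\phi(t,w_1,u_1)-\phi(t,w_2,u_2)\|\le e^{-\lambda_1t}\|w_1-w_2\|+\gamma_0(\|u_1-u_2\|).\tag{20}$$

*Proof.* An equation with a compact semigroup and a continuous nonlinearity of at most linear growth has a global mild solution [18, Chapter 6, Corollary 2.3]. Apply this between the jumps of $f$ to obtain $v$.

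For two solutions, put $\xi:=v_1-v_2$ and $b:=\|u_1-u_2\|$. Monotonicity of $g$ gives
$$\langle g(v_1+z_{d_1})-g(v_2+z_{d_2}),\xi\rangle\ge\langle g(v_2+z_{d_1})-g(v_2+z_{d_2}),\xi\rangle\ge-2|\Omega|^{1/2}g(b)\|\xi\|.$$
By the energy identity and Poincaré's inequality,
$$\frac12\frac{\mathrm d}{\mathrm dt}\|\xi\|^2\le-\lambda_1\|\xi\|^2+\big(b+2|\Omega|^{1/2}g(b)\big)\|\xi\|.$$
This proves (20) with
$$\gamma_0(b):=|\Omega|^{1/2}b+\lambda_1^{-1}\big(b+2|\Omega|^{1/2}g(b)\big).$$
In particular, solutions are unique, and the properties in Definition 1 follow. Assumption (H1) is clear. The other assumptions follow from (20) and $\phi(t,0,0)=0$. ∎

### 3.2. FTISS assessment

The extinction estimates for the unforced equation used below are classical in nature; see [19, 20]. We include their proofs.

**Theorem 4.** *(a) System (19) is FTISS if and only if $\int_0^1\mathrm ds/g(s)<\infty$. In that case $T_0$ itself is a vanishing settling estimate. For every $\sigma\in(0,1)$ and $\rho\in\mathcal K_\infty$, there is then an FTISS-LF with exponent $\sigma$ such that $T_0\le T_V\le T_0+\rho(\|\cdot\|)$ on all of $L^2(\Omega)$.*

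*(b) Let $g(s)=k|s|^{r-1}s$ with $k>0$ and $r\in(0,1)$. An FTISS-LF with exponent $\sigma\in(0,1)$ that is Lipschitz on bounded sets exists if and only if*
$$1-\sigma\le\vartheta:=\frac{4(1-r)}{4+n(1-r)}.$$

*Proof.* Since $g$ is nondecreasing, the weak comparison principle holds for the unforced equation. It follows by testing with the positive part of the difference of a subsolution and a supersolution. Below, $w$ denotes an unforced solution.

(a) Suppose that $G(s):=\int_0^s\mathrm dz/g(z)$ is finite. Comparison and the Gaussian bound for the heat kernel give
$$|w(\cdot,h)|\le S(h)|w_0|\le h^{-n/4}\|w_0\|\qquad\text{for }h>0.$$
From time $h$ on, compare $\pm w$ with the spatially constant solution of $\psi'=-g(\psi)$ starting at this bound. We obtain
$$T_0(w_0)\le h+G(h^{-n/4}\|w_0\|).\tag{21}$$
For $w_0\ne0$, the choice $h=\|w_0\|^{2/n}$ gives $T_0(w_0)\le\|w_0\|^{2/n}+G(\|w_0\|^{1/2})$.

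By (20), $\|\phi(t,w_0,u)\|\le\gamma_0(\|u\|)$ for $t\ge T_0(w_0)$, and (3) holds. Thus the system is FTISS with the vanishing settling estimate $T_0$, and Theorem 2(a) applies.

Conversely, suppose that the system is FTISS. Take $w_0\equiv1$, so that $0\le w\le1$. Let $\varphi>0$ be the first Dirichlet eigenfunction with $\int_\Omega\varphi=1$, and put $m(t):=\int_\Omega w\varphi$. Jensen's inequality and the bound $g(m)\ge g(1)m$ on $[0,1]$ give
$$m'=-\lambda_1m-\int_\Omega g(w)\varphi\ge-\Big(1+\frac{\lambda_1}{g(1)}\Big)g(m).$$
Since $m$ passes from $1$ to $0$ in finite time, $\int_0^1\mathrm ds/g(s)$ is finite.

(b) We have $(1-r)(1-n\vartheta/4)=\vartheta$. Taking $h=\|w_0\|^\vartheta$ in (21) gives
$$T_0(w_0)\le\Big(1+\frac1{k(1-r)}\Big)\|w_0\|^\vartheta.\tag{22}$$
Sufficiency now follows from Theorem 2(b).

For necessity, let $\bar w$ be the unforced solution on the unit ball with initial value $1$, and let $\bar T>0$ be its extinction time. Fix $y_0\in\Omega$. For small $\ell>0$, the function
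$$\ell^{2/(1-r)}\,\bar w\big((y-y_0)/\ell,\ t/\ell^2\big)$$
solves the unforced equation on the ball $\{|y-y_0|<\ell\}\subset\Omega$.

Let $w_0^\ell$ be its initial value, extended by zero to $\Omega$. The solution on $\Omega$ starting from $w_0^\ell$ is nonnegative. Comparison on the small ball therefore gives $T_0(w_0^\ell)\ge\ell^2\bar T$.

The norm $\|w_0^\ell\|$ is a constant multiple of $\ell^{2/(1-r)+n/2}=\ell^{2/\vartheta}$. Hence $T_0(w_0^\ell)\ge c\|w_0^\ell\|^\vartheta$ with $c>0$. A Lipschitz FTISS-LF gives $T_0\le T_V\le C\|\cdot\|^{1-\sigma}$ near $0$. Letting $\ell\to0$ yields $1-\sigma\le\vartheta$. ∎

**Remark 3.** Even reflection turns the equation in [11, Section 3] into (19) with $\Omega=(0,2)$ and $d=0$. The settling time certified in [11] has order $\|w_0\|^{(1-r)/2}$. Estimate (22) has the larger exponent $4(1-r)/(5-r)$, so it is better for small data. By Theorem 4(b), a Lipschitz FTISS-LF certifies this order.

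### 3.3. An FTISS system without an FTISS-LF

Consider
$$w_t+w_y=0\ \text{ on }(0,1),\qquad w(0,t)=u(t),$$
with $X=L^2(0,1)$ and $U_c=L^\infty(\mathbb R_{\ge0})$. Assumptions (H0)–(H4) hold. The solution satisfies $\|\phi(t,w_0,u)\|\le\|w_0\|+\|u\|$ for all $t$, and $\|\phi(t,w_0,u)\|\le\|u\|$ for $t\ge1$. So the system is FTISS.

Every nonzero constant initial state has extinction time $1$. By Theorem 2, there is no FTISS-LF, coercive or not. The converse of [11, Theorem 1] is therefore false.

An exponential family, whose existence Theorem 1 guarantees, can be written down explicitly:
$$E_\lambda(w):=\int_0^1e^{(\lambda+1)(1-y)}w^2(y)\,\mathrm dy,\qquad\|w\|^2\le E_\lambda(w)\le e^{\lambda+1}\|w\|^2.$$
The method of characteristics gives
$$E_\lambda(\phi(h,w,u))\le e^{-(\lambda+1)h}E_\lambda(w)+he^{\lambda+1}\|u\|^2.$$
Thus (8) holds with $\chi_\lambda(b)=e^{(\lambda+1)/2}b$. The family has type $\Theta\equiv1$, which is the optimal uniform settling time.

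## 4. Conclusion

For systems with supremum-type inputs and a flow satisfying (H2), we characterized FTISS by families of Lyapunov functionals, identified the systems for which one functional suffices, and showed that the certified settling time can be made optimal or almost optimal at every state. Under (H4), FTISS reduces to ISS and a bound on the extinction time near the origin. The constructions yield inequalities in implication form and do not preserve a prescribed input gain. Optimizing the gain and the settling time together, and obtaining differentiable functionals, are not addressed here.
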